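# A LINEAR–QUADRATIC DICHOTOMY FOR EFFICIENT SETS OF MULTICRITERIA LOCATION PROBLEMS WITH BLOCK NORMS IN $\mathbf R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed block norm on $\mathbf R^3$, we determine the order of the largest number of vertices of the efficient set of $m$ demand points. The order is $m$ if the norm is linearly isometric to the rectilinear or the maximum norm, and $m^2$ in every other case. For every block norm on $\mathbf R^n$, $n\ge2$, we also construct efficient sets with $\Omega(m^{\lfloor n/2\rfloor})$ vertices. The lower bounds hold as well for the number of convex sets needed to write the efficient set as a union.

2020 *Mathematics Subject Classification.* 90B85, 90C29, 52C45.
*Key words and phrases.* location problem, efficient set, block norm, lower bound, Sylvester–Gallai theorem.

## 1. Introduction.

Let $D$ be a finite nonempty set of demand points in $\mathbf R^n$, $n\ge2$. Let $\|\cdot\|$ be a *block norm*, that is, a norm whose unit ball $B$ is a polytope. The multicriteria location problem is

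$$\text{(P)}\qquad \min_{x\in\mathbf R^n}\ (\|x-d\|)_{d\in D}.$$

A point $x$ is *efficient* if no point is at least as close as $x$ to every demand point and strictly closer to one of them. The efficient points form a bounded polyhedral set $E(D)$, which need not be convex. We measure its size in two ways. Over all $D$ with $|D|\le m$, let $V(m)$ be the largest number of vertices of $E(D)$. Let $N(m)$ be the least number such that each of these efficient sets is a union of at most $N(m)$ convex sets. The norm is fixed throughout, and all implied constants depend only on it.

In the plane, Chalmet, Francis and Kolen [6] construct $E(D)$ for the rectilinear norm in $O(m\log m)$ time, and other block norms are treated in [11, 12]. Durier [8] studies polyhedral gauges in $\mathbf R^n$. For the rectilinear norm in $\mathbf R^3$, Kon [10] describes $E(D)$ as a union of boxes and finds it in $O(m^4)$ time. Chepoi and Nouioua [7] later obtained the optimal time $O(m\log m)$ for that norm, and $O(m\log^2m)$ for the maximum norm in $\mathbf R^3$.

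We show that no other block norm in dimension three or more admits such an improvement. Call a norm on $\mathbf R^3$ *exceptional* if it is linearly isometric to the rectilinear or the maximum norm. For every block norm on $\mathbf R^3$ we prove

$$V(m)=\begin{cases}\Theta(m)&\text{if the norm is exceptional},\\ \Theta(m^2)&\text{otherwise.}\end{cases}$$

In the second case we also have $N(m)\ge(\lfloor m/2\rfloor-2)^2$ for $m\ge6$. Thus every mixture $\alpha\|\cdot\|_1+\beta\|\cdot\|_\infty$ with $\alpha,\beta>0$ has efficient sets with quadratically many vertices, although neither summand does. For every block norm on $\mathbf R^n$, we prove that $V(m)$ and $N(m)$ are $\Omega(m^{\lfloor n/2\rfloor})$. We know of no earlier result that determines the size of efficient sets norm by norm.

Crossing families of thin objects are a familiar source of lower bounds in computational geometry; see, for example, [1]. The task here is to find such families in an arbitrary prescribed norm. In $\mathbf R^3$, the Sylvester–Gallai theorem shows that only the two exceptional norms avoid them. The upper bounds serve to show that this is exact. They adapt the linear bound for unions of orthants (see [4]) and the density argument of de Berg [2]. A nearly quadratic bound for unions of arbitrary fat tetrahedra is given in [9]. In view of [7], we claim no novelty for the rectilinear upper bound.

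Section 2 describes $E(D)$ locally. Section 3 contains the lower bounds. Section 4 contains the matching upper bounds in $\mathbf R^3$ and an explicit example, and section 5 concludes.

## 2. Local structure of $E(D)$.

This section gives a test for efficiency and the definition of a vertex.

Let $F$ be the set of linear forms that equal $1$ on a facet of $B$, so that $\|z\|=\max_{f\in F}f(z)$. Then $F$ is the vertex set of the dual ball $B^*\equiv\operatorname{conv}F$. Put $C_f\equiv\{z:f(z)=\|z\|\}$.

For a face $T$ of $B^*$, possibly $B^*$ itself, let $T(z)$ be the face of $T$ on which $f\mapsto f(z)$ is largest. If $v$ is fixed and $z$ ranges over a bounded set, then

$$T(Lv+z)=T(v)(z)\quad\text{for all sufficiently large }L.\tag{1}$$

We call $B^*(x-d)$ the *face of $d$ at $x$*. These faces play the role of the summary diagrams of [10, 12], and the next lemma is the usual local test (compare [10, Lemma 2]).

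**Lemma 1.** *A point $x$ is not efficient if and only if there is a vector $w$ such that $f(w)\le0$ on the face of every demand point at $x$, and $f(w)<0$ on the whole of one of these faces.*

*Proof.* By convexity, if $x+w$ dominates $x$, then so does $x+tw$ for $0<t\le1$. For small $t>0$,
$$\|x+tw-d\|=\|x-d\|+t\max\{f(w):f\in B^*(x-d)\}.\qquad\square$$

Let $\mathcal Q$ be the finite family of cones obtained from the cones $C_f$ by making any subset of the facet inequalities strict.

**Lemma 2.** *$E(D)$ is a Boolean combination of the sets $D+Q$, $Q\in\mathcal Q$.*

*Proof.* Suppose that $x$ and $x'$ belong to the same sets $D+Q$. Taking $Q=C_f$, we see that the same forms $f\in F$ occur in the faces at $x$ and in the faces at $x'$.

Given $d\in D$, choose $f$ with $x-d\in C_f$. Let $Q$ be obtained by making strict the facet inequalities of $C_f$ that are strict at $x-d$. Then $x'-d'\in Q$ for some $d'\in D$, so every face of $C_f$ containing $x'-d'$ contains $x-d$. Applying this to the faces $C_f\cap C_g$, $g\in F$, gives $B^*(x'-d')\subset B^*(x-d)$.

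Hence a vector $w$ that satisfies Lemma 1 at $x$ does so at $x'$. The converse follows by symmetry. □

A *polyhedral set* $A$ is a finite Boolean combination of half-spaces. Near any point $x$ it coincides with $x+A_x$, where $A_x$ is a cone, the *local cone* of $A$ at $x$. Put

$$\Lambda_x(A)\equiv\{w:A_x+\mathbf Rw=A_x\}.$$

This is a linear subspace. We say that $A$ is *invariant along $w$ at $x$* if $w\in\Lambda_x(A)$, and that $x$ is a *vertex* of $A$ if $\Lambda_x(A)=\{0\}$.

By Lemma 2, $E(D)$ is polyhedral, and its local cones belong to a finite list that depends only on the norm. It is bounded, since a point far from $D$ is dominated by any demand point.

**Lemma 3.** *Let $E=E(D)$ and let $\Pi$ be an affine subspace. The number of points $x\in E\cap\Pi$ for which $\Lambda_x(E)$ contains no nonzero vector parallel to $\Pi$ is at most a constant times the number of vertices of $E$.*

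*Proof.* Suppose that $E_x\ne\emptyset$ and $0\ne w\in\Lambda_x(E)$. Move from $x$ in direction $w$. The local cone stays the same up to the first point $x'$ with $w\notin\Lambda_{x'}(E)$, and this point exists because $E$ is bounded. Then $E_x$ is the local cone of $E_{x'}$ at $-w$. Hence $E_{x'}\neq\emptyset$ and $\Lambda_{x'}(E)\subsetneq\Lambda_x(E)$.

Repeating this step, we reach a vertex $y\in x+\Lambda_x(E)$. A point $x$ as in the statement is the only point of $\Pi\cap(y+\Lambda_x(E))$. It is therefore determined by $y$ and one of $O(1)$ subspaces. □

## 3. Construction of large efficient sets.

In this section we turn suitable paths on $B^*$ into demand sets, and then find such paths.

Let $T$ be a face of $B^*$. A line $z+\mathbf Rv$ is *generic for $T$* if $T(z+tv)$ is a vertex for all but finitely many $t$, called *breakpoints*, and is an edge at each breakpoint. As $t$ increases, these vertices form the *path* of the line; it is a coherent monotone path in the sense of [3]. The path runs from $T(-v)(z)$ to $T(v)(z)$, and $f(v)$ increases strictly along it.

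For fixed $v\ne0$, the line is generic for all $z$ outside finitely many hyperplanes. Under a small change of $z$, a generic line remains generic with the same path, and its breakpoints are affine functions of $z$.

Given a vector $u$, we call a vertex $f\in F$ *zero*, *negative* or *positive* according to the sign of $f(u)$.

**Lemma 4.** *Let $T_1\subset\dots\subset T_q$ be faces of $B^*$, and let $v_1,\dots,v_q$ be vectors with $T_j(v_j)=T_{j-1}$ for $j\ge2$. Let $\pi_j$ be the path of a line $z_j+\mathbf Rv_j$ that is generic for $T_j$. Suppose that, for some vector $u$,*

*(a) each $\pi_j$ begins and ends at zero vertices, and has an edge joining a zero vertex $a_j$ to a negative vertex $b_j$;*

*(b) no $\pi_j$ with $j<q$ contains a positive vertex.*

*Then, for every $k\ge1$, there is a set $D$ of at most $qk+2n-2$ points such that $E(D)$ has $\Omega(k^q)$ vertices and is not a union of fewer than $k^q$ convex sets.*

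*Proof.* We have

$$(a_j-b_j)(v_j)\ne0,\qquad (a_j-b_j)(v_i)=0\quad(i>j),\tag{2}$$

so $v_1,\dots,v_q$ are linearly independent. Choose a ball $W$ about $0$ and a number $M>0$ with the following property. For all $j$ and all $x\in W$, the line $z_j+x+\mathbf Rv_j$ is generic for $T_j$, has path $\pi_j$, and has all its breakpoints in $(-M/2,M/2)$. Let $\tau_j(x)$ be its breakpoint for the edge $[a_j,b_j]$.

*The demand points.* We construct sets $D_j$ and parallelotopes $R_j$, starting from $D_0=\emptyset$ and $R_0=\{0\}$. At step $j$, first multiply $D_{j-1}$ and $R_{j-1}$ by the same small positive number, so that $R_{j-1}\subset W$. This changes none of the faces involved. Then put

$$R_j\equiv R_{j-1}+[0,(k+1)M]\,v_j,\qquad D_j\equiv(D_{j-1}-Lv_j)\cup\{iMv_j-z_j:1\le i\le k\}.$$

The $k$ new points, and their images in later steps, are said to have *level $j$*. Write $x\in R_j$ as $x'+tv_j$ with $x'\in R_{j-1}$. By (1), we can take $L$ so large that, throughout $R_j$,

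$$T_j\bigl(x-(d-Lv_j)\bigr)=T_{j-1}(x'-d)\qquad(d\in D_{j-1}).\tag{3}$$

For the new points we have

$$T_j\bigl(x-(iMv_j-z_j)\bigr)=T_j\bigl(z_j+x'+(t-iM)v_j\bigr).\tag{4}$$

Put $R\equiv R_q$. If $T_q\ne B^*$, write $T_q=B^*(v)$ and translate $D_q$ far in direction $-v$. By (1), the faces that we computed in $T_q$ then become the faces in $B^*$.

Finally, choose among the zero vertices a basis of their linear span. It has at most $n-1$ members. For each member $g$, add two distant demand points whose faces throughout $R$ are $g$ and $-g$. This completes $D$.

By (3) and (4), at each $x\in R$ the face of a point of level $j$ is a vertex or an edge of $\pi_j$. For all but at most one point of that level, it is an end of $\pi_j$. Lemma 1 gives two rules on $R$.

**(E)** If every face at $x$ contains a zero vertex, then $x$ is efficient. Indeed, the distant points force $g(w)=0$ for all zero vertices $g$, so $f(w)<0$ cannot hold on a whole face.

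**(N)** If no face at $x$ contains a positive vertex, and some face has only negative vertices, then $x$ is not efficient. Here we take $w=u$.

*The vertices.* To each $(i_1,\dots,i_q)\in\{1,\dots,k\}^q$ we assign a marked point $p$ in the relative interior of $R$. Start from $0$. At step $j$, rescale the current point together with $R_{j-1}$, obtaining $p'$, and pass to $p'+(i_jM+\tau_j(p'))v_j$.

At $p$, the $i_j$-th point of level $j$ has face $[a_j,b_j]$ for each $j$, and all other faces are zero vertices. By (E) and (N), near $p$ the set $E(D)\cap R$ is given by

$$(a_j-b_j)(x-p)\ge0\qquad(1\le j\le q).$$

By (2), this is a simplicial cone with apex $p$ in the affine hull of $R$. There are $k^q$ marked points, so Lemma 3 gives $\Omega(k^q)$ vertices.

*The convex sets.* The marked points are efficient. It remains to show that the segment between two of them, $p$ and $\tilde p$, leaves $E(D)$. Let $j$ be the last position in which their indices differ, say $i_j<\tilde i_j$.

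As $x$ moves from $p$ to $\tilde p$, the face of the $i_j$-th point of level $j$ moves from $[a_j,b_j]$ to the last vertex of $\pi_j$. The face of the $\tilde i_j$-th point moves from the first vertex of $\pi_j$ to $[a_j,b_j]$. By (4) and the continuity of the breakpoints, one of these two faces equals $b_j$ at some point $x$ of the segment.

No face at this $x$ contains a positive vertex. For levels below $q$ this is (b). If $j=q$, the other faces of level $q$ are ends of $\pi_q$. If $j<q$, each point of level $q$ has the same face at $p$ and at $\tilde p$, and hence on the whole segment. So $x$ is not efficient, by (N). □

We first apply the lemma to an arbitrary block norm, gaining a factor $m$ for every two dimensions.

**Theorem 1.** *For every block norm on $\mathbf R^n$, $n\ge2$, both $V(m)$ and $N(m)$ are $\Omega(m^{\lfloor n/2\rfloor})$.*

*Proof.* Put $q=\lfloor n/2\rfloor$, and choose faces $T_0\subset\dots\subset T_q$ of $B^*$ with $\dim T_j=2j$. We regard vectors as functions on $B^*$.

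We construct the path $\pi_j$ and the values of $u$ on $T_j$ by induction. Each $\pi_j$ will have zero ends and at least one inner vertex, and all its inner vertices will be negative. We also maintain the following property:

$$\text{for some }y,\text{ both }T_j(y)\text{ and }T_j(-y)\text{ are zero vertices.}\tag{5}$$

This property persists when $y$ is slightly perturbed. To begin, let $u$ vanish at the vertex $T_0$.

Let $j\ge1$, and take $y$ as in (5) for $T_{j-1}$. Projecting $T_j$ along the affine hull of $T_{j-1}$ gives a polygon $P$, and $T_{j-1}$ is the preimage of a vertex $a$ of $P$. The vectors that are constant on $T_{j-1}$ give, up to additive constants, all affine functions on $P$. Among them choose

- $v_j$, maximal only at $a$ and minimal only at one vertex $a'$;
- $w$, with equal values at $a$ and $a'$ and a larger value at some other vertex.

Draw $P$ with abscissa $v_j$ and ordinate $w$. Its upper boundary lies strictly above the horizontal chord $a'a$, except at the ends.

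Put $z_j=Kw+y$ with $K$ large, and perturb $y$ so that $z_j+\mathbf Rv_j$ is generic for $T_j$. Its path $\pi_j$ runs from $g\equiv T_j(-v_j)(y)$ to the zero vertex $T_{j-1}(y)$.

Suppose that a vertex of $T_j$ projects strictly below the upper boundary of $P$. Then some point of $T_j$ has the same value of $v_j$ and a larger value of $w$. For large $K$, that vertex therefore maximizes $Kw+y+tv_j$ for no $t$. So all inner vertices of $\pi_j$ project to the upper boundary, where $w>w(a)$. There is an inner vertex, because $T_j(z_j)\subset T_j(w)$ by (1).

Extend $u$ from $T_{j-1}$ to $T_j$ arbitrarily. We correct it in one of two ways.

(i) Suppose that $T_j\ne B^*$. Then the affine hull of $T_j$ misses the origin, so every affine function on $T_j$ is given by a vector. Add a multiple of $v_j-v_j(a)$ to $u$ to make $g$ zero. Then subtract a large multiple of $w-w(a)$ to make the inner vertices of $\pi_j$ negative.

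(ii) Suppose that $T_j=B^*$. Then $g=-\bigl(T_{j-1}(-y)\bigr)$ is already zero, by (5). Moreover $a'=-a$, so $w(a)=w(a')=0$. Subtract a large multiple of $w$ from $u$.

Neither correction changes $u$ on $T_{j-1}$. For small $\varepsilon>0$, the vector $y'=v_j-\varepsilon y$ satisfies $T_j(y')=T_{j-1}(-y)$ and $T_j(-y')=g$. This proves (5) for $T_j$ and completes the induction.

Now apply Lemma 4 with $k=\lfloor(m-2n+2)/q\rfloor$. □

In $\mathbf R^3$, Theorem 1 gives only a linear bound. The next lemma supplies a second factor $m$. It uses the Sylvester–Gallai theorem (see [5]): *for any finite non-collinear set of points in the real projective plane, some line contains exactly two of the points.*

**Lemma 5.** *If a block norm on $\mathbf R^3$ is not exceptional, then there are a vertex $v$ of $B$ and a line $z+\mathbf Rv$, generic for $B^*$, whose path contains three linearly independent forms.*

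*Proof.* We assume that no such line exists and show that the norm is exceptional.

Fix a vertex $v$ of $B$. A *meridian* is the intersection of $\partial B$ with an open half-plane bounded by $\mathbf Rv$; it is the radial projection of a line $z+\mathbf Rv$. Call a meridian *generic* if it contains no vertex of $B$. All but finitely many meridians are generic. The corresponding lines are generic for $B^*$, and their paths list the facets that the meridians cross.

By assumption, the facets crossed by a generic meridian are parallel to a common nonzero vector. Hence all edges that it crosses are parallel to that vector. Call a facet *free for $v$* if it contains neither $v$ nor $-v$.

(i) *A free facet $G$ is a quadrilateral. Two of its edges are parallel and are crossed by every generic meridian meeting $G$. The other two lie on the two extreme meridians meeting $G$.*

The generic meridians that meet $G$ do so in disjoint chords, each joining two parallel edges. Two different pairs of parallel edges alternate around a convex polygon, so chords belonging to different pairs would cross. Hence all these chords join the same pair.

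Any other edge of $G$ is crossed by no generic meridian, so it lies on a meridian. The plane of that meridian supports $G$, so the meridian is extreme. Since the two parallel edges are disjoint, there are at least two other edges. Each extreme meridian contains at most one, which proves (i).

(ii) *If some facet is free for $v$, then every meridian meets a free facet.*

Let $e$ be an edge of a free facet $G$ that lies on a meridian, and let $G'$ be the other facet at $e$. The plane of the meridian contains $\pm v$ and meets $G'$ only in $e$. Hence $G'$ is free. It lies on the other side of this plane from $G$. By (i), the set of meridians meeting free facets is therefore open as well as closed in the circle of all meridians.

(iii) *If some facet is free for $v$, and $w\ne\pm v$ is a vertex, then the plane spanned by $v$ and $w$ contains at least three antipodal pairs of vertices.*

By (ii), the meridian of $w$ meets a free facet $G$. Suppose that it is not extreme for $G$. Then all nearby generic meridians cross the parallel edges of $G$. Each facet at $w$ is crossed by some of these meridians, so all facets at $w$ are parallel to one nonzero vector. This is impossible at a vertex. Hence the meridian contains an edge of $G$, and the ends of that edge give two pairs besides $\pm v$.

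(iv) *If no facet is free for $v$, then every plane containing $\mathbf Rv$ contains at most two antipodal pairs of vertices.*

Otherwise some meridian contains two vertices. A point $x$ strictly between them on the meridian shares a facet with $v$ or $-v$. The part of the meridian from $x$ to that pole is then a straight segment with a vertex in its relative interior, which is impossible.

The antipodal pairs of vertices of $B$ form a finite non-collinear set in the projective plane. By the Sylvester–Gallai theorem, some plane through $0$ contains exactly two pairs, say $\pm v$ and $\pm w$. By (iii), no facet is free for $v$. Let $v'\ne\pm v$ be any vertex. By (iv), the plane spanned by $v$ and $v'$ contains only two pairs. By (iii) applied to $v'$, no facet is free for $v'$ either.

Thus every $f\in F$ takes only the values $\pm1$ at the vertices of $B$. Take three independent members of $F$ as coordinates. The vertices then form a symmetric subset of $\{-1,1\}^3$ that spans $\mathbf R^3$. Three pairs give an octahedron and four give the cube, so the norm is exceptional. □

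**Theorem 2.** *For every block norm on $\mathbf R^3$ that is not exceptional, $V(m)=\Omega(m^2)$, and $N(m)\ge(\lfloor m/2\rfloor-2)^2$ for $m\ge6$.*

*Proof.* Take $v$ and $z$ from Lemma 5. Put $T_2=B^*$, $v_2=v$ and $T_1=B^*(v)$, so that $T_1$ is a polygon. The path of $z+\mathbf Rv$ runs from $-g'$ to $g$, where $g=T_1(z)$ and $g'=T_1(-z)$. These are distinct vertices of $T_1$. They are linearly independent, because $g(v)=g'(v)=1$.

Let $u\ne0$ satisfy $g(u)=g'(u)=0$. On $T_1$, the function $u$ vanishes exactly on the segment $[g',g]$. Choose its sign so that $T_1$ has a negative vertex. The negative vertices of $T_1$ are then the inner vertices of one boundary arc from $g'$ to $g$.

Put $v_1=z$. Choose a line $z_1+\mathbf Rv_1$, generic for $T_1$, such that $T_1(z_1)$ is a negative vertex. Its path $\pi_1$ is that arc.

The path of $z+\mathbf Rv$ has zero ends. It contains three independent forms, so not all its vertices are zero. Hence it has an edge joining a zero vertex to a nonzero one. If the latter is negative, put $z_2=z$. Otherwise put $z_2=-z$, which negates and reverses the path. Now Lemma 4 applies with $q=2$ and $k=\lfloor m/2\rfloor-2$. □

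## 4. Upper bounds in $\mathbf R^3$.

This section shows that the preceding bounds on $V(m)$ are exact when $n=3$. The demand points need not be in general position.

Let $Q$ be a fixed cone with nonempty interior, defined by finitely many homogeneous linear inequalities, each strict or weak. Put $U=D+Q$, where $|D|\le m$. The local cone $U_x$ is a union of *terms*, one for each $d$ with $x-d\in\overline Q$. The term of $d$ is defined by those inequalities of $Q$ whose forms vanish at $x-d$. In particular, there are only $O(1)$ possible local cones.

For a defining form $\varphi$ of $Q$, let $S(U,\varphi)$ be the closure of the set of points at which the local cone of $U$ is an open or closed half-space bounded by $\ker\varphi$. The sign of $\varphi$ plays no role here.

**Lemma 6.** *If $w\ne0$ and $w$ or $-w$ lies in $\overline Q$, then every line parallel to $w$ contains only $O(1)$ points at which $U$ is not invariant along $w$.*

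*Proof.* Assume that $w\in\overline Q$. Then $U+tw\subset U$ for $t\ge0$, so $U_{x+tw}$ increases with $t$. For small $t>0$, it is the local cone of $U_x$ at $w$, and so is invariant along $w$. If $U_x$ is not invariant along $w$, it follows that $U_x\subsetneq U_{x+tw}$ for all $t>0$. The points in question therefore have distinct local cones. □

Call $Q$ an *orthant* if it is defined by three independent forms $\varphi_1,\varphi_2,\varphi_3$. We write $e_1,e_2,e_3$ for the dual basis.

**Lemma 7.** *Let $Q$ be an orthant. The following hold for any ordering of its forms.*

*(a) $x\in S(U,\varphi_j)$ if and only if $U$ is not invariant along $e_j$ at $x$.*

*(b) $S(U,\varphi_1)\cap S(U,\varphi_2)$ is covered by at most $3m$ lines parallel to $e_3$.*

*(c) Any bounded part of $S(U,\varphi_3)$ is covered by at most $2m$ parallelograms with sides parallel to $e_1$ and $e_2$, whose projections along $e_3$ have disjoint interiors.*

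*Proof.* Membership in $U_x$ is a monotone Boolean function of the three defining conditions $c_1,c_2,c_3$. If this function depends on $c_j$, then it reduces to $c_j$ for some values of the other two conditions, so $x\in S(U,\varphi_j)$. If not, then $U$ is invariant along $e_j$ throughout a neighbourhood of $x$. This proves (a).

Use the $\varphi_j$ as coordinates, and list $D$ as $d_1,d_2,\dots$ by nondecreasing third coordinate. Let $Y_i$ be the projection of $\{d_1,\dots,d_i\}+\overline Q$ along $e_3$, with $Y_0=\emptyset$. Each nonempty $Y_i$ is a union of quadrants, bounded by a staircase.

Passing from $Y_{i-1}$ to $Y_i$ creates at most three corners, at most one of them convex. If it removes $k_i$ convex corners, then the closure of $Y_i\setminus Y_{i-1}$ splits into at most $k_i+1$ coordinate rectangles, possibly unbounded. Since $\sum k_i\le m$, there are at most $3m$ corners and $2m$ rectangles in all. Lift the rectangles of step $i$ to the height of $d_i$. The lifted rectangles cover $S(U,\varphi_3)$, and truncating them gives (c).

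For (b), suppose that the Boolean function at $x$ depends on $c_1$ and $c_2$. Fixing $c_3$ gives two comparable functions, which therefore cannot be $c_1$ and $c_2$. So one of them is $c_1\wedge c_2$ or $c_1\vee c_2$. Hence $x$ projects to a corner of some $Y_i$. □

**Lemma 8.** *Let $Q$ and $Q'$ be orthants defined by the same three forms up to sign, and put $U=D+Q$ and $U'=D+Q'$. Then $S(U,\varphi_1)\cap S(U',\varphi_2)$ is covered by $O(m)$ lines parallel to $e_3$.*

*Proof.* Let $x$ lie in this intersection. The local cone of $U$ is not constant on the line $x+\mathbf Re_3$, since it is empty far in one direction. The line therefore meets the closed set $S(U,\varphi_3)\cup S(U',\varphi_3)$. Let $x'$ be a point of this set on the line that is nearest to $x$. Both local cones are constant on $[x,x')$, so $x'$ also lies in the closed set $S(U,\varphi_1)\cap S(U',\varphi_2)$.

If $x'\in S(U,\varphi_3)$, then by Lemma 7(b) it lies on one of $3m$ lines parallel to $e_2$. Moreover, $U'$ is not invariant along $e_2$ at $x'$. By Lemma 6, there are $O(m)$ such points $x'$. The case $x'\in S(U',\varphi_3)$ is symmetric. □

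**Theorem 3.** *For an exceptional norm on $\mathbf R^3$, $V(m)=O(m)$.*

*Proof.* Let $x$ be a vertex of $E(D)$. By Lemma 2, for each $w\ne0$ one of the sets $U=D+Q$, $Q\in\mathcal Q$, is not invariant along $w$ at $x$.

For both exceptional norms, each facet of $B$ contains $v$ or $-v$ for every vertex $v$ of $B$. By Lemma 6, a line parallel to such a $v$ therefore contains $O(1)$ vertices of $E(D)$. It suffices to cover the vertices $x\notin D$ by $O(m)$ such lines.

(i) *The rectilinear norm.* All cones in $\mathcal Q$ are coordinate orthants. By Lemma 7(a), we have $x\in S(U,\varphi_1)\cap S(U',\varphi_2)$ for two of our sets, where $\varphi_1,\varphi_2$ are the first two coordinates. Lemma 8 gives the required lines.

(ii) *The maximum norm.* Put

$$y_1=x_1+x_2+x_3,\quad y_2=x_1-x_2-x_3,\quad y_3=-x_1+x_2-x_3,\quad y_4=-x_1-x_2+x_3.$$

The six cones $C_f$ are $\{y_a,y_b\ge y_c,y_e\}$, where $\{a,b,c,e\}=\{1,2,3,4\}$. Each has four facet forms, all of the type $y_i-y_j$. In cyclic order, these satisfy the single relation $\varphi_1+\varphi_3=\varphi_2+\varphi_4$.

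We first show that if $U$ is not invariant along $w$ at $x\notin D$, then $x\in S(U,\varphi)$ for a facet form $\varphi$ with $\varphi(w)\ne0$. Since $x\notin D$, each term of $U_x$ uses at most two forms, and these are adjacent if there are two. Keep only the terms whose sets of forms are minimal. One of them uses a form $\varphi_1$ with $\varphi_1(w)\ne0$.

If this term uses only $\varphi_1$, take the point at which $(\varphi_1,\dots,\varphi_4)=(0,-1,-2,-1)$. If it uses $\varphi_1$ and $\varphi_2$, take the point with values $(0,1,-1,-2)$. No other kept term meets a small neighbourhood of the chosen point, so $U_x$ coincides there with a half-space bounded by $\ker\varphi_1$. Hence $x\in S(U,\varphi_1)$.

It follows that the forms $\varphi$ with $x\in S(U,\varphi)$ for some $U$ span the dual space. At least three pairs of indices thus occur among them, and two of these pairs share an index. So

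$$x\in S(U,y_i-y_j)\cap S(U',y_i-y_l)\tag{6}$$

for some $U,U'$ and distinct $i,j,l$.

The facet $y_a=y_c$ of $C_f$ is also a facet of each of the two orthants

$$\{y_b\ge y_a\ge y_c,y_e\},\qquad\{y_a,y_b\ge y_c\ge y_e\},$$

both contained in $C_f$. Up to sign, the first is defined by the three differences involving $y_a$, and the second by those involving $y_c$.

For either orthant $O$ and for $\overline Q=C_f$, we have $S(U,y_a-y_c)\subset S(D+O,y_a-y_c)$. Indeed, at a dense set of points of the left side, $\overline U$ is locally a half-space and the point is relatively interior to this facet of some $d+C_f$. Near such a point, $d+O$ fills the half-space, while $D+O\subset\overline U$.

We may therefore replace $U$ and $U'$ in (6) by $D+O$ and $D+O'$, where both orthants are defined by the differences involving $y_i$. By Lemma 8, $x$ lies on one of $O(m)$ lines parallel to $\{y_i=y_j=y_l\}$. This is a main diagonal of the cube $B$, as required. □

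**Theorem 4.** *For every block norm on $\mathbf R^3$, $V(m)=O(m^2)$.*

*Proof.* Each $Q\in\mathcal Q$ is a finite union of orthants. To see this, triangulate $\overline Q$, and write $z\in Q$ as a nonnegative combination of the generators of one simplicial cone. Requiring the coefficients that are positive at $z$ to be positive, and the others to be nonnegative, defines an orthant inside $Q$ that contains $z$. Only finitely many orthants arise.

By Lemma 2, $E(D)$ is thus a Boolean combination of $O(1)$ sets $D+Q$ with $Q$ an orthant. Apply Lemma 7(c) to each of these sets and each of its forms, within a bounded region containing the closure of $E(D)$. We obtain $O(m)$ parallelograms in $O(1)$ families. By Lemma 7(a), every vertex of $E(D)$ is the common point of three of them whose normals are independent.

Call the length of the shorter side of a parallelogram its *width*. In such a triple, let $R_1$ have the least width $a$. Its long side cannot be parallel to both other planes; say it is not parallel to the plane of $R_2$. Only finitely many directions occur, so $R_1\cap R_2$ has length $O(a)$.

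The third parallelogram meets $R_1\cap R_2$ and has width at least $a$. It therefore contains a rhombus of side $a$, with sides parallel to its own, within distance $O(a)$ of $R_1\cap R_2$. Within one family, the projections of these rhombi have disjoint interiors and area $\Omega(a^2)$. Hence each of the $O(m^2)$ pairs $(R_1,R_2)$ admits only $O(1)$ third members. □

Theorems 1–4 together give the classification.

**Corollary 1.** *For a block norm on $\mathbf R^3$, $V(m)=\Theta(m)$ if the norm is exceptional, and $V(m)=\Theta(m^2)$ otherwise. For a block norm on $\mathbf R^n$ with $n\ge3$, we have $V(m)=o(m^2)$ if and only if $n=3$ and the norm is exceptional.*

We end with an explicit example for the one-infinity norm $\alpha\|\cdot\|_1+\beta\|\cdot\|_\infty$ on $\mathbf R^3$, where $\alpha,\beta>0$. Put $M=8k+16$, and let $D$ consist of the $2k+4$ points

$$(-M,\,4j-1,\,4j+1),\quad(iM,\,-2,\,-1)\quad(1\le i,j\le k),\qquad\pm K(2,1,1),\quad\pm K(2,-1,-1),$$

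with $K$ large. Consider the rectangle of points $x=(t,s,s)$ with $0\le t\le(k+1)M$ and $0\le s\le4k+4$. Take $u=(0,-1,1)$. The zero vertices are $\pm(\alpha+\beta,\alpha,\alpha)$ and $\pm(\alpha+\beta,-\alpha,-\alpha)$, and they are the faces of the last four demand points.

On the face of $(-M,4j-1,4j+1)$ we have $f(u)=-2\alpha$ when $|s-4j|<1$. On the face of $(iM,-2,-1)$ we have $f(u)=-\beta$ when $|t-iM|<s+2$. In all other cases these faces contain a zero vertex and no positive one.

By rules (E) and (N), the efficient part of the rectangle is what remains after these two crossing families of $k$ strips are deleted. It has $(k+1)^2$ components, however small $\alpha$ or $\beta$ may be.

## 5. Conclusions.

The rectilinear problem in $\mathbf R^3$ studied in [10] is one of only two block norm problems in dimension at least three, up to linear isometry, whose efficient sets always have subquadratically many vertices. For every other block norm in these dimensions, an algorithm that lists the vertices of $E(D)$, or lists convex sets whose union is $E(D)$, needs $\Omega(m^2)$ time in the worst case. In $\mathbf R^3$, the vertex bounds are exact up to a constant factor for each norm.

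We have not given an algorithm that attains the quadratic bound, nor upper bounds on $N(m)$. For $n\ge4$, Theorem 1 gives a lower bound common to all block norms, but we have not determined the order of $V(m)$ for each of them.
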